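# Flipping Half of the Candidates: A Square-Root Law for Adversarial Training Against Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

FLORAL (Bal et al., 2025) protects a kernel support vector machine (SVM) from poisoned labels by flipping further labels. In each round, it flips $k$ random labels among the $B$ points with the largest dual variables. Its pseudocode asks for $k\ll B$, whereas its experiments set $B=2k$. We ask whether this ratio matters and show, for the SVM without offset, that $B=2k$ is a critical value. At this value, for every bounded kernel and every margin-separable distribution, the top-$B$ set traps almost all poisoned points and their contributions cancel. As a result, $B$ adversarial labels act like $\tilde O(\sqrt B)$ labels, even when $B$ is a small constant fraction of the sample size $n$. On nondegenerate finitely supported data, FLORAL recovers the clean maximum-margin classifier with error $\tilde\Theta(\sqrt B/n)$. Every regularized convex symmetric objective, including zero-sum adversarial training, has error $\Omega(B/n)$. Finally, every other fixed flip rate has a mean error of $\Omega(B/n)$, and every rate below one half memorizes poisoned labels.

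## 1 Introduction

A learner that relies on public annotations must expect some labels to be chosen by an adversary. Bal et al. (2025) proposed to meet this threat with adversarial training. Their method, FLORAL, alternates between a gradient step on the SVM dual and a simulated attack on the labels of influential points. It performs well empirically, and the authors observe that the simulated attack undoes part of the real one. Their theory concerns convergence to an equilibrium of the deterministic top-$k$ rule. It does not relate the learned classifier to the clean labels.

The implemented rule is randomized: it flips $k$ labels out of $B$ *candidates*. The randomization is motivated by the attacker's budget and by local optima, and the *flip rate* $k/B$ plays no part in the analysis. The algorithm is stated for $k\ll B$ and run with $B=2k$.

In this paper, we ask: **at which flip rates does flipping more labels remove the effect of poisoning?** The answer is one half. At this rate, the candidate set becomes a trap that poisoned points enter and in which their labels carry no signal.

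**Contributions.**

- We prove that, for $B=2k$, FLORAL traps all but $\tilde O(\sqrt B)$ of any $r\le B$ poisoned points. Their influence falls to that of $\tilde O(\sqrt B)$ labels, and the clean test error is zero (Theorem 3.1). To our knowledge, this is the first robustness guarantee for FLORAL.
- We separate FLORAL from all regularized convex symmetric objectives, with error $\tilde\Theta(\sqrt B/n)$ against $\Omega(B/n)$ (Theorem 4.1). This gives a provable advantage of the non-zero-sum formulation over the zero-sum one.
- We show that the rate one half is necessary. Other rates have an error floor on every separable dataset (Theorem 4.2), and smaller rates memorize the poison (Theorem 4.3).

## 2 Problem Statement and Background

Let $K$ be a kernel with $K(x,x)\le1$, feature map $\phi$, and separable reproducing kernel Hilbert space $\mathcal H$. The clean dataset is $\{(x_i,y_i^\star)\}_{i=1}^n$ with $y_i^\star\in\{\pm1\}$. A *poisoner* chooses a set $P\subseteq[n]$ of size $r$ and reverses its labels. The poisoner knows the data and all hyperparameters, but not the learner's random choices. The learner observes the resulting labels $y_i$.

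> **Algorithm 1: FLORAL without offset**
>
> Set $\lambda_0=0$. For $t=0,1,\dots,T$:
>
> 1. Let $S_t$ index the $B$ largest entries of $\lambda_t$, with ties broken arbitrarily.
> 2. Obtain $\tilde y_t$ from $y$ by flipping a uniformly random $k$-subset of $S_t$.
> 3. Set $f_t=\sum_i\lambda_{t,i}\,\tilde y_{t,i}\,\phi(x_i)$.
> 4. If $t<T$, set $\lambda_{t+1,i}=\mathrm{Clip}_{[0,C]}\big(\lambda_{t,i}+\eta\,(1-\tilde y_{t,i}f_t(x_i))\big)$ for all $i$.

We use the SVM without a separate offset, as in Steinwart & Christmann (2008). An offset can be represented by adding a constant to the kernel and rescaling. This removes the constraint $\tilde y^{\mathrm T}\lambda=0$ from the projection of Bal et al. The case $k=0$ is plain SVM training.

We call $\tau=n\eta T$ the *training time* and assume throughout that

$$\eta\le 1/n,\qquad \tau\le C\sqrt n. \tag{1}$$

Under (1), the upper clip at $C$ is never active (Appendix A). The hyperparameters that Bal et al. tabulate for the Moon dataset satisfy (1).

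Our assumption on the clean data says that its margin does not depend on a few points.

**Definition 1 (Redundancy).** The clean dataset is *$(R,\mu)$-redundant* with reference classifier $f^\star$ if:

- $\|f^\star\|=R$ and $y_i^\star f^\star(x_i)\ge1$ for all $i$;
- every $f\in\mathcal H$ that satisfies all but at most $\mu n$ of these constraints has $\|f\|^2\ge R^2-1/100$.

## 3 The Trapping Mechanism

**Why one half.** We begin with the intuition. Suppose that $f_t$ predicts the clean labels. Outside the candidate set, the dual variable of a poisoned point grows by more than $\eta$ per round, and that of a clean point grows by less. If $B=2k$, the label of a candidate is a fair coin. Its dual variable therefore grows by about $\eta$, whether or not it is poisoned. Poisoned points catch up with the candidates, and clean non-candidates fall behind. Once a point is a candidate, its contribution to $f_t$ has mean zero.

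**The difficulty.** The candidate set need not become constant. Points can keep crossing its boundary while their dual variables grow, and each crossing perturbs the classifier that drives the selection. We control the two processes together.

### 3.1 Robustness Analysis

We first show that redundancy holds for samples from any margin-separable distribution.

**Lemma 1.** *Suppose that some $f\in\mathcal H$ satisfies $y^\star f(x)\ge1$ almost surely, and let $f^\star$ be the one of least norm $R$. There is a $\mu>0$ such that an i.i.d. sample is $(R,\mu)$-redundant with reference $f^\star$, with probability $1-e^{-\Omega(n)}$.*

*Proof.* See Appendix A.1.

Fix $\delta\in(0,1)$ and set

$$\ell=\ln\frac{nT}{\delta},\qquad \rho=\Big|1-\frac{2k}{B}\Big|,\qquad \theta=\rho+\sqrt{\ell/B}+\sqrt{\ell/T}.$$

In the rest of this section, the clean dataset is $(R,\mu)$-redundant and

$$r\le B\le cn,\qquad A\le\tau\le \frac{c}{\theta\ell^2}. \tag{2}$$

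Here $c>0$ is sufficiently small and $A$ is sufficiently large. These constants, and those in $O(\cdot)$, depend only on $R$ and $\mu$. Define

$$t_0=\Big\lceil \frac{100R^4}{\mu n\eta}\Big\rceil,\qquad t_1=\lceil10R\rceil\, t_0,\qquad t_2=2t_1.$$

We call a run *regular before $t$* if $\|f_u\|\le3R$ for all $u<t$, and $\|f_u-f^\star\|\le1/2$ for $t_0\le u<t$.

**Lemma 2 (Trap).** *With probability at least $1-\delta$, the following holds for all $t_2\le u\le t\le T$. If the run is regular before $t$, then*

$$|P\cup S_u\cup S_{u+1}\cup\dots\cup S_t|\le B+O(\theta BT/u).$$

*Proof.* See Appendix A.2.

**Theorem 3.1 (Square-root law).** *Assume (2). For every choice of $P$, with probability at least $1-\delta$, there is a set $M\supseteq P$ of size $B+O(\theta B)$ such that the following hold for all $T/2\le t\le T$.*

1. *$S_t\subseteq M$. In particular, only $O(\theta B)$ poisoned points are not candidates.*
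2. *$\big\|\sum_{i\in M}\lambda_{t,i}\,\tilde y_{t,i}\,\phi(x_i)\big\|=O(\eta T\,\theta B)$.*
3. *$\|f_t-f^\star\|\le1/2$.*

*If $B=2k$ and $T\ge B$, then $\theta B\le2\sqrt{B\ell}$.*

*Proof (sketch).* We prove regularity by induction. Up to round $t_2$, the run stays close to training on the clean labels. Afterwards, Lemma 2 shows that the points outside the trap perform gradient descent on clean data with a small perturbation. A last-iterate argument shows that the perturbation accumulates only logarithmically. Appendix A.3 gives the full proof.

**Consequences.** In the second half of the run, all labels outside $M$ are clean and remain unflipped. Each candidate has a dual variable of order $\eta T$. By part 2, however, all of $M$ weighs only as much as $\tilde O(\sqrt B)$ such points when $B=2k\le T$.

In the setting of Lemma 1, part 3 gives zero error on the clean distribution. For $B=2k$ proportional to $n$ and $T=n$, this holds under a constant poisoning rate, for training times up to $\sqrt n/\mathrm{polylog}(n)$.

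### 3.2 Related Work

**Label poisoning.** The closest robustness guarantee is due to Talwar (2020). Under margin and density conditions, suitably constrained hinge loss minimization classifies clean data correctly despite a constant fraction of adversarial labels. Correct classification alone is thus already available from a tuned convex method. Our results go further by making the *influence* of the poison vanish, which Theorem 4.1 shows that regularized convex symmetric objectives cannot do.

Long & Servedio (2010) and Ben-David et al. (2012) bound the classification error of convex surrogates from below on hard distributions. Awasthi et al. (2017) go beyond a single surrogate by localization, under log-concavity. Our convex lower bound concerns recovery of $f^\star$, and it also covers objectives that are not sums over examples.

**Trimming and memorization.** Apart from clipping, a dual variable in Algorithm 1 records a cumulative margin. Pleiss et al. (2020) use this statistic to detect label errors empirically, and Lin & Bradic (2021) discard points by their margin histories. Explicit trimming has guarantees in regression models (Bhatia et al., 2015; Shen & Sanghavi, 2019). Li et al. (2020) and Liu et al. (2020) analyze early learning and memorization. We show that FLORAL trims implicitly, at one particular flip rate.

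**Adversarial training.** Biggio et al. (2011) average the SVM dual over random flips of all labels. Bal et al. (2025) restrict the flips to large dual variables, and Bissessur et al. (2026) develop a label-flipping defense for graphs. The latter two works report a sanitization effect empirically.

## 4 Comparison with Other Defenses

**Setup.** To compare exact rates, we use finitely supported data. Fix $J$ labelled points whose signed features $\zeta_j=y^\star\phi(x)$ are linearly independent. Write their hard-margin SVM as $f^\star=\sum_jW_j^\star\zeta_j$, with margins $s_j^\star=\langle f^\star,\zeta_j\rangle$. We assume that:

- $W_j^\star>0$ whenever $s_j^\star=1$;
- two of the points have margins $1<s_1^\star<s_2^\star$.

For the RBF kernel, one example is the set $\{-e,e,2e,3e\}\subset\mathbb R$, labelled by sign, with $e>0$ small. The dataset consists of $n$ copies of these points in total, with more than $\mu n$ copies of each.

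**Baselines.** A *convex symmetric defense* returns

$$\hat f=\arg\min_{f\in\mathcal H}\ \tfrac12\|f\|^2+L\big(y_1f(x_1),\dots,y_nf(x_n)\big),$$

where $L:\mathbb R^n\to\mathbb R$ is convex and invariant under permutations. This covers the soft-margin SVM and kernel logistic regression at every regularization level. It also covers regularized zero-sum adversarial training, in which $L$ is the maximum of a convex loss over all sets of $k$ flips. We allow $L$ to be chosen with knowledge of $f^\star$ and the attack.

### 4.1 Comparison Results

**Convex defenses.** The constants in the next theorem depend only on $\zeta_1,\dots,\zeta_J$ and $\mu$.

**Theorem 4.1 (Separation).** *There are $c',A'>0$ such that the following holds for large $n$. Let $B=2k$ with $\ln^8n\le B\le c'n$, and run FLORAL with $T=n$ and $\tau=A'\ln n$.*

1. *Under every attack with $r\le B$, with probability at least $1-1/n$,*
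$$\|f_T-f^\star\|=O\big(\sqrt B\,\ln^4n\,/\,n\big).$$
*Moreover, $\frac1T\sum_{t<T}\mathbb E\|f_t-f^\star\|=O(1/\ln n)$.*
2. *Under some attack with $r=B$, we have $\mathbb E\|f_T-f^\star\|^2=\Omega(B/n^2)$.*
3. *Under some attack with $r=B$, every convex symmetric defense satisfies*
$$\inf_{\kappa>0}\|\kappa\hat f-f^\star\|=\Omega(B/n).$$

*Proof.* See Appendix A.4.

At a small constant poisoning rate, FLORAL therefore recovers $f^\star$ at rate $\tilde O(n^{-1/2})$. No convex symmetric defense recovers even its direction.

**Sensitivity to the flip rate.** The next two results do not require finite support.

**Theorem 4.2 (Error floor).** *Let $f^\star$ have norm $R$ and satisfy $y_i^\star f^\star(x_i)\ge1$ for all $i$. If $2k<B$, let $P$ be any set of size $B$. If $2k>B$, let $P$ be empty. Then, for an absolute constant $c_0$,*

$$\frac1T\sum_{t<T}\mathbb E\|f_t-f^\star\|\ \ge\ \frac Bn\left(\frac{\rho}{20R}-c_0R\sqrt{\frac{\ln 2n}{T}}\right).$$

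*Proof.* See Appendix A.5.

Take $B$ proportional to $n$ and $T/\ln n\to\infty$. At every fixed rate other than one half, the mean error stays bounded away from zero, whichever training time is chosen within (1). At rate one half, it tends to zero in the setting of Theorem 4.1. Below one half, the failure also affects the predicted labels.

**Theorem 4.3 (Memorization).** *Let the $x_i$ be i.i.d., let the clean label be a measurable function of $x$, and let $\mathcal H$ be dense in $L^2$ of the input distribution, as holds for the RBF kernel. Suppose that the poisoner reverses all labels in a fixed region of probability $\varepsilon>0$. Let $n\to\infty$ with $\eta\le1/(2n)$, $\tau\to\infty$, $\tau=o(\sqrt n)$, and $k/B\le p$ for a fixed $p<1/2$. Then, with $I=\{t:T/2\le t<T\}$,*

$$\liminf_{n\to\infty}\ \mathbb E\,\frac1{\varepsilon n\,|I|}\sum_{i\in P}\sum_{t\in I}\max\{0,\,-y_i^\star f_t(x_i)\}\ \ge\ 1.$$

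*Proof.* See Appendix A.6.

This holds for every $B$ and arbitrarily small $\varepsilon$. On the event of Theorem 3.1, every term of the sum is zero.

**Limitations.** Our proofs do not cover the additional projection onto $\tilde y^{\mathrm T}\lambda=0$. The positive results require separable clean data, a small poisoning rate, and the horizon in (2). The square-root rate also uses $T\ge B$. The separation concerns recovery of $f^\star$ on finitely supported data. Its lower bound does not apply to multi-stage methods such as relabeling followed by retraining.

## 5 Conclusion

The flip rate determines what FLORAL learns. At $B=2k$, the simulated attacker collects the poisoned points and cancels their labels, leaving a fluctuation of order $\sqrt B$. Other fixed rates, and convex symmetric defenses, retain an error of order $B/n$. This supports the choice made in the experiments of Bal et al. over the prescription $k\ll B$. Extensions to a separate offset and to nonseparable clean data remain open.

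## Appendix A: Proofs

**Notation.** Set $a_t=n\lambda_t$, $h=n\eta\le1$ and $\beta=B/n$, so that $\tau=hT$. Let $z_i=y_i^\star\phi(x_i)$ and $\sigma_{t,i}=\tilde y_{t,i}y_i^\star$. On $\mathbb R^n$ we use the *normalized* norms $\|a\|_1=\frac1n\sum|a_i|$ and $\|a\|_2^2=\frac1n\sum a_i^2$. Gradients refer to the corresponding inner product.

The map $Za=\frac1n\sum a_iz_i$ satisfies $\|Za\|\le\|a\|_1\le\|a\|_2$. Without the upper clip, Algorithm 1 reads

$$f_t=Z(\sigma_t\odot a_t),\qquad a_{t+1,i}=\big[a_{t,i}+h(1-\sigma_{t,i}\langle f_t,z_i\rangle)\big]_+ . \tag{3}$$

For fixed $\sigma_t$, this is a projected gradient step on a convex quadratic whose Hessian has norm at most one. It is therefore nonexpansive. It maps $0$ to $h\mathbf 1$, so $\|a_t\|_2\le ht$. Hence $\lambda_{t,i}\le\tau/\sqrt n\le C$, and the upper clip is inactive. We write $\mathcal F_t$ for the history up to and including the choice of $S_t$.

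**Two standard facts.** Let $G$ be convex with 1-Lipschitz gradient. Let $a^+$ be the projection of $a-h\nabla G(a)$ onto a closed convex set $\Lambda$. Then (Beck & Teboulle, 2009, Lemma 2.3)

$$G(a^+)-G(v)\le\frac{\|a-v\|_2^2-\|a^+-v\|_2^2}{2h}\qquad\text{for all }v\in\Lambda. \tag{4}$$

Consequently, $G$ is nonincreasing along repeated steps from $a\in\Lambda$. After $t$ steps, it is at most $G(v)+\|a-v\|_2^2/(2ht)$.

Next, let $V_1,\dots,V_B$ be vectors with mean $\bar V$, and let $F$ be a uniform $k$-subset of $[B]$. Then

$$\mathbb E\Big\|\sum_{j\in F}V_j-k\bar V\Big\|^2=\frac{k(B-k)}{B(B-1)}\sum_j\|V_j-\bar V\|^2. \tag{5}$$

**A coupling.** Let $0<k<B$ and $i\in S_t$, and let $\psi$ be a 1-Lipschitz function of $f_t(x_i)$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation given $\mathcal F_t$ and given that $i$ is unflipped or flipped, respectively.

Replacing a random element of a uniform $k$-subset of $S_t\setminus\{i\}$ by $i$ couples these two laws. The replacement changes $f_t$ by at most $4\|a_t\|_\infty/n$. Thus

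$$\mathbb E[\tilde y_{t,i}y_i\psi\mid\mathcal F_t]=\Big(1-\frac{2k}B\Big)\mathbb E_0\psi+\frac kB(\mathbb E_0\psi-\mathbb E_1\psi),\qquad|\mathbb E_0\psi-\mathbb E_1\psi|\le\frac{4\|a_t\|_\infty}{n}. \tag{6}$$

### A.1 Proof of Lemma 1

Let $f^{(j)}$ be the hard-margin SVM of the first $j$ samples, with norm $R_j\le R$. For $l\ge j$, the function $f^{(l)}$ is feasible for the $j$-th problem. Hence $\|f^{(l)}-f^{(j)}\|^2\le R_l^2-R_j^2$, and the sequence converges.

Its limit has margin at least one on every sample. Almost surely, the $z_i$ are dense in the support of their law. The limit is then feasible for the distribution, so $R_j\to R$.

Choose $j$ such that $R_j^2\ge R^2-1/100$ with probability at least $3/4$, and split the sample into blocks of size $j$. By Hoeffding's inequality, more than $n/(2j)$ blocks satisfy this bound with probability $1-e^{-\Omega(n)}$. Deleting at most $n/(2j)$ points leaves one such block intact. We may therefore take $\mu=1/(2j)$. ∎

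### A.2 Proof of Lemma 2

Let $\nu=c_1R\tau\theta$, where $c_1$ is a large absolute constant. Note that $R\ge1$ and $\mu<1$. By (2) and $h=\tau/T\le\tau\theta$, we have

$$4Rh\le\nu\le\ell^{-2}\le1,\qquad\tau\le\sqrt B,\qquad0<k<B,\qquad ht_0\ge100.$$

**Concentration.** We assign the candidates to $B$ *slots* through $\mathcal F_t$-measurable bijections $\pi_t:[B]\to S_t$. A point keeps its slot for as long as it remains a candidate. Define

$$X_{t,i}=\sigma_{t,i}\,\mathrm{Clip}_{[-3R,3R]}(\langle f_t,z_i\rangle)\,\mathbf 1\{i\in S_t,\ \|a_t\|_\infty\le4R\tau\}.$$

By (6), $|\mathbb E[X_{t,i}\mid\mathcal F_t]|\le3R\rho+16R\tau/n\le19R\theta$. Apply the maximal Azuma–Hoeffding inequality to each of the $n$ points and each of the $B$ slots. With probability at least $1-\delta/2$,

$$h\Big|\sum_{w=u}^{v-1}X_{w,i}\Big|\le\nu\quad\text{and}\quad h\Big|\sum_{w=u}^{v-1}X_{w,\pi_w(j)}\Big|\le\nu\qquad\text{for all }i,\ j,\ u\le v\le T. \tag{7}$$

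Now put $V_i=a_{t,i}y_i\phi(x_i)$ for $i\in S_t$, and let $F$ be the flipped set. Then

$$\sum_{i\in S_t}a_{t,i}\sigma_{t,i}z_i=(B-2k)\bar V-2\Big(\sum_{i\in F}V_i-k\bar V\Big).$$

By (5), the norm of the last bracket has conditional mean at most $\sqrt k\,\|a_t\|_\infty$. Exposing $F$ one element at a time gives a Doob martingale for this norm with increments at most $2\|a_t\|_\infty$. By Azuma–Hoeffding, with probability at least $1-\delta/2$,

$$\Big\|\frac1n\sum_{i\in S_t}a_{t,i}\sigma_{t,i}z_i\Big\|\le c_1\beta\theta\|a_t\|_\infty\qquad\text{for all }t\le T. \tag{8}$$

Let $\mathcal E$ be the event that (7) and (8) hold. The remainder of the proof is deterministic on $\mathcal E$.

Assume regularity before $t$, and consider only times up to $t$. Then $\|a_u\|_\infty\le4Rhu$, and the truncations in $X_{w,i}$ are inactive for $w<t$. Put $g_{u,i}=a_{u,i}-hu$, and let $q_u$ be the $B$-th largest entry of $g_u$. No entry of $g$ increases by more than $3Rh$ in one round.

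**Step 1: the threshold hardly decreases.** When a slot changes hands, the new occupant's value is at least the current value of the old one. Clipping at zero also only raises values. By (7), the $g$-value of a slot falls by at most $\nu$ over any interval. Hence

$$q_v\ge q_u-\nu\qquad(u\le v). \tag{9}$$

**Step 2: no point is far above the threshold.** Given $i$ and $v$, let $u\le v$ be the last time with $g_{u,i}\le q_u$. Such a time exists because $g_0=0$. At times $u+1,\dots,v$, the point is a candidate and has positive weight, so it is not clipped. By (7) and (9),

$$g_{v,i}\le q_u+3Rh+\nu\le q_v+3\nu. \tag{10}$$

**Step 3: time outside the candidate set.** Define

$$N_i(u,v)=h\,\big|\{w:u\le w<v,\ i\notin S_w\}\big|.$$

By (9), a candidate at time $w\ge t_0$ has weight at least $hw-\nu\ge99$, so its update is not clipped. Also, $\langle f_w,z_i\rangle\ge1/2$ for $t_0\le w<t$. For $t_0\le u\le v$, it follows that

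$$\begin{aligned}g_{v,i}&\le g_{u,i}+\nu-\tfrac12N_i(u,v)&&(i\notin P),\\ g_{v,i}&\ge g_{u,i}-\nu+\tfrac12N_i(u,v)&&(i\in P).\end{aligned}\tag{11}$$

Suppose that a clean point $i$ lies in $S_v$. Then (9)–(11) give

$$q_{t_0}-\nu\le q_v\le g_{v,i}\le q_{t_0}+4\nu-\tfrac12N_i(t_0,v).$$

Thus $N_i(t_0,v)\le10\nu$ and $q_v\le q_{t_0}+4\nu$. If a poisoned point lies outside $S_v$, then $S_v$ contains a clean point, because $r\le B$. Therefore

$$i\in P\setminus S_v\ \Longrightarrow\ g_{v,i}\le q_{t_0}+4\nu\qquad(v\ge t_0). \tag{12}$$

A poisoned point that stayed outside throughout $[t_0,t_1]$ would have $g_{t_1,i}\ge3.5Rht_0-\nu$, by (11) and $g_{t_0,i}\ge-ht_0$. This contradicts (12), since $q_{t_0}\le3Rht_0$.

So each $i\in P$ is a candidate at some $u\in[t_0,t_1]$, where $g_{u,i}\ge q_{t_0}-\nu$. Whenever it is outside at a later time $v$, (11) and (12) give $N_i(u,v)\le12\nu$. Hence $N_i(t_1,t)\le12\nu+h\le13\nu$.

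**Step 4: counting.** For $t_2\le u\le t$, let $M_u=P\cup S_u\cup\dots\cup S_t$. By Step 3, every $i\in M_u$ has $N_i(t_1,u)\le13\nu$. Each round has only $B$ candidates, so

$$|M_u|\,\big(h(u-t_1)-13\nu\big)\le Bh(u-t_1).$$

Since $h(u-t_1)\ge hu/2\ge1000$, we obtain

$$B\le|M_u|\le B+\frac{30B\nu}{hu}\le2B. \tag{13}$$

This proves the lemma. ∎

### A.3 Proof of Theorem 3.1

We use the shifted dual objective of the clean data,

$$D(a)=\tfrac12\|Za\|^2-\frac1n\sum_ia_i+\tfrac12R^2=\tfrac12\|Za-f^\star\|^2+\frac1n\sum_ia_i\big(\langle f^\star,z_i\rangle-1\big). \tag{14}$$

For $a\ge0$, it satisfies $D(a)\ge\frac12\|Za-f^\star\|^2$.

**The clean run.** Let $\bar a_t$ follow (3) with $\sigma\equiv1$. Since $D(\bar a_t)\le D(0)=R^2/2$, we have $\|Z\bar a_t\|\le2R$.

Let $a^\circ$ minimize $D$ over $[0,R^2/\mu]^n$. By SVM duality, $Za^\circ$ minimizes

$$\tfrac12\|f\|^2+\frac{R^2}{\mu n}\sum_i[1-\langle f,z_i\rangle]_+,$$

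and the optimal value $V$ satisfies

$$\tfrac12\|Za^\circ\|^2\le V=\|a^\circ\|_1-\tfrac12\|Za^\circ\|^2\le\tfrac12R^2.$$

Thus $\|a^\circ\|_1\le R^2$ and $\|a^\circ\|_2^2\le R^4/\mu$. At most $\mu n$ coordinates attain the upper bound, and at all others $Za^\circ$ has margin at least one. Redundancy now gives $D(a^\circ)=R^2/2-V\le1/200$. By (4),

$$D(\bar a_t)\le1/100\qquad(t\ge t_0). \tag{15}$$

We work on $\mathcal E$ and show that regularity before $t$ implies regularity before $t+1$.

**Early rounds, $t\le t_2$.** At most $2B$ entries of $\sigma_u$ equal $-1$. For $u<t$, the update (3) therefore differs from the clean update applied to $a_u$ by at most

$$h\big(2\sqrt{2\beta}\,\|f_u\|+4\beta\|a_u\|_\infty\big)$$

in $\|\cdot\|_2$. The clean update is nonexpansive and $ht_2=O(1)$, so $\|a_t-\bar a_t\|_2=O(\sqrt\beta)$. Also, $\|f_t-Za_t\|\le4\beta\|a_t\|_\infty=O(\beta)$. Hence $\|f_t-Z\bar a_t\|=O(\sqrt\beta)$. For small $c$, the required bounds follow from $\|Z\bar a_t\|\le2R$ and (15).

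**Later rounds, $t>t_2$.** Take the sets $M_u$ from Step 4, which decrease with $u$. By (8) and (13),

$$\Big\|\frac1n\sum_{i\in M_s}a_{u,i}\sigma_{u,i}z_i\Big\|=O(\beta\nu\,u/s)\qquad(t_2\le s\le u\le t). \tag{16}$$

For $i\notin M_t$, let $u_i$ be the first $u\ge t_2$ with $i\notin M_u$. For $t_2\le u\le t$, define

$$v_{u,i}=a_{\max(u,u_i),\,i}\quad(i\notin M_t),\qquad v_{u,i}=0\quad(i\in M_t).$$

Thus a point that will leave the trap is held, until then, at the weight with which it leaves. By (13), the total weight of these points is

$$\frac1n\sum_{i\in M_{t_2}\setminus M_t}a_{u_i,i}\le\frac{4Rh}n\Big(t_2\,|M_{t_2}\setminus M_t|+\sum_{u=t_2}^{t-1}|M_u\setminus M_t|\Big)=O(\beta\nu\ell). \tag{17}$$

Outside $M_u$, we have $\sigma_{u,i}=1$ and $v_{u,i}=a_{u,i}$. By (16) and (17), the vector $\xi_u=f_u-Zv_u$ therefore has norm $O(\beta\nu\ell)$ for $t_2\le u\le t$. Regularity gives $\|Zv_u\|=O(1)$ for $u<t$. The same bound holds at $u=t$, because $\|v_t-v_{t-1}\|_\infty\le4Rh$.

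The move from $v_u$ to $v_{u+1}$ is exactly a projected gradient step on $D(v)+\langle\xi_u,Zv\rangle$ over the set

$$\{v\ge0:\ v_i=v_{u,i}\text{ for all }i\in M_u\}.$$

This set contains $v_s$ for every $t_2\le s\le u$. Apply (4) with $v=v_s$ and sum over $u=s,\dots,t-1$. This gives

$$\frac1{t-s}\sum_{u=s+1}^tD(v_u)\le D(v_s)+\Delta,\qquad\Delta=O(\beta\nu\ell). \tag{18}$$

We now use the suffix-averaging argument of Shamir & Zhang (2013). Let $\bar D_s$ be the mean of $D(v_s),\dots,D(v_t)$. Then (18) implies $\bar D_{s+1}\le\bar D_s+\Delta/(t-s+1)$. Summing over $t_2<s<t$ and using (18) at $s=t_2$ yields

$$D(v_t)\le D(v_{t_2})+\Delta(1+\ln T).$$

The early-round bound, (13) and (17) give $\|v_{t_2}-\bar a_{t_2}\|_1=O(\sqrt\beta+\beta\nu\ell)$. Moving a vector $a$ by $d$ in $\|\cdot\|_1$ increases $D$ by at most $(1+\|Za\|)d+d^2/2$. Since $\nu\ell^2\le1$, we conclude from (15) that, for small $c$,

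$$D(v_t)\le\tfrac1{100}+O(\sqrt\beta)\le\tfrac1{50}.$$

Hence $\|f_t-f^\star\|\le1/5+\|\xi_t\|\le1/2$, which closes the induction.

Finally, take $t=T$ and $M=M_{\lceil T/2\rceil}$, with $A$ large enough that $t_2\le T/2$. The size bound and part 1 follow from (13). Part 2 follows from (16), since $\beta\nu=O(\eta T\theta B)$. Part 3 is regularity. ∎

### A.4 Proof of Theorem 4.1

The dataset is $(\|f^\star\|,\mu)$-redundant. With $\delta=1/n$, we have $\ell=3\ln n$ and $\theta=O(\sqrt{\ln n/B})$. So (2) holds for large $n$.

**Part 1.** Work on $\mathcal E$, take $t=T$ in the definition of the sets $M_u$, and let $U=[n]\setminus M_{t_2}$. For small $c'$, each point has at least $\mu n/2$ copies in $U$.

Let $a'_u$, for $u\ge t_2$, be projected gradient descent on $D$ over nonnegative vectors supported on $U$, started at $a_{t_2}\mathbf 1_U$. By (16), the vector $a_u\mathbf 1_U$ follows the same iteration with a gradient error of $O(\beta\theta\tau^2)$. Nonexpansiveness gives

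$$\|f_u-Za'_u\|=O(\beta\theta\tau^3)=O\big(\sqrt B\,\ln^4n/n\big). \tag{19}$$

We show that $a'_u$ converges linearly, using an error bound in the manner of Luo & Tseng (1993). Fix $a=a'_u$ and write $Za=\sum_jW_j\zeta_j$. By (14) and the assumptions of the setup,

$$\sum_j(W_j-W_j^\star)^2+\sum_{j:\,W_j^\star=0}W_j=O(D(a)).$$

Since $D(a'_u)$ is nonincreasing and initially $O(1)$, each $W_j$ is $O(1)$. Copies of the same point receive the same increment before clipping, so their differences never grow. Hence $\|a\|_\infty=O(1)$.

We change the weights on the copies of $\zeta_j$ in $U$ so that its coefficient becomes $W_j^\star$. The cost in $\|\cdot\|_2^2$ is as follows.

- If $W_j^\star=0$, set the weights to zero, at cost at most $\|a\|_\infty W_j$.
- If $W_j\le W_j^\star$, raise them equally, at cost at most $2(W_j-W_j^\star)^2/\mu$.
- If $W_j>W_j^\star>0$, scale them down, at cost at most $\|a\|_\infty(W_j-W_j^\star)^2/W_j^\star$.

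The result is a feasible $a^\star$ with $D(a^\star)=0$ and $\|a-a^\star\|_2^2\le\kappa_0D(a)$, where $\kappa_0=O(1)$ does not depend on $A'$. By (4), $D(a'_u)$ halves every $\lceil\kappa_0/h\rceil$ rounds. Therefore

$$\|Za'_u-f^\star\|=O\big(e^{-\Omega(h(u-t_2))}\big).$$

For large $A'$, this is $O(1/n)$ at $u=T$, and (19) gives the first claim. Averaging over $u$ gives a mean error of $O(1/\ln n)$ on $\mathcal E$, since $t_2/T=O(1/\tau)$. The complement of $\mathcal E$ contributes at most $(\tau+R)/n$, because $\|f_u\|\le\tau$ always.

**Part 2.** Poison $k$ copies of $\zeta_1$ and $k$ copies of $\zeta_2$. Consider the event that $S_T$ contains at least $B/4$ poisoned copies of each, and that $a_{T,i}\ge1$ on $S_T$. It is $\mathcal F_T$-measurable, and it contains $\mathcal E$ by (9) and (13).

On this event, apply (5) to the scalars $V_i=a_{T,i}\,y_iy_i^\star\,\mathbf 1\{z_i=\zeta_1\}$ for $i\in S_T$. At least $B/4$ of them are at most $-1$, and at least $B/4$ are zero. The coefficient of $\zeta_1$ in $f_T$ thus has conditional variance at least $B/(8n^2)$. Linear independence gives the claim.

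**Part 3.** Poison $B$ copies of $\zeta_2$, and let $m_i=y_i\hat f(x_i)$. Optimality gives $\hat f=\sum_iw_iy_i\phi(x_i)$ with $-w\in\partial L(m)$. Exchanging two coordinates of $m$ leaves $L$ unchanged. The subgradient inequality therefore gives

$$m_i<m_j\ \Longrightarrow\ w_i\ge w_j.$$

Fix $\kappa>0$ and let $e=\|\kappa\hat f-f^\star\|$. We may assume that $e$ is below a small constant. Number the points so that $W_3^\star>0$, and hence $s_3^\star=1$. The margins $m_i$ then increase strictly in the following order: poisoned copies of $\zeta_2$, copies of $\zeta_3$, copies of $\zeta_1$, clean copies of $\zeta_2$.

Write $\kappa\hat f=\sum_jW_j\zeta_j$, and let $n_j$ be the number of copies of $\zeta_j$. The ordering implies

$$W_2\le(n_2-B)\frac{W_1}{n_1}-B\,\frac{W_3}{n_3}.$$

Since $W_1^\star=W_2^\star=0$, we have $|W_1|+|W_2|=O(e)$, while $W_3\ge W_3^\star/2$. Hence $B/n=O(e)$. ∎

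### A.5 Proof of Theorem 4.2

Let $s_i=\langle f^\star,z_i\rangle\in[1,R]$, and define

$$\epsilon_t=\|f_t-f^\star\|,\qquad e_t=\epsilon_t+\frac{2R\,|P\setminus S_t|}{n}.$$

Write $\bar\epsilon$ and $\bar e$ for their expected averages over $t<T$. Let $\Phi_t=\frac1n\sum_{i\in S_t}a_{t,i}$ and $\Gamma_t=\|a_t\|_1-\Phi_t$.

In both cases of the theorem, all but $|P\setminus S_t|$ candidates satisfy $\mathbb E[\sigma_{t,i}\mid\mathcal F_t]=-\rho$. Moreover, $S_{t+1}$ has at least as much weight as $S_t$ under $a_{t+1}$. By (3),

$$\mathbb E[\Phi_{t+1}-\Phi_t]\ge h\big(\beta(1+\rho)-\mathbb Ee_t\big),\qquad\Gamma_{t+1}-\Gamma_t\le he_t.$$

Summing the first inequality from $t$ to $T$ and the second from $0$ to $t$ gives

$$\mathbb E\|a_t\|_1\le\mathbb E\Phi_T-\beta(1+\rho)h(T-t)+2\tau\bar e.$$

Apply (4) with $v=0$ to the dual objective of each round. Together with $x^2\ge2\tau x-\tau^2$, this yields

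$$2\tau\Phi_T-\beta\tau^2\le\|a_T\|_2^2\le2h\sum_{t=1}^T\|a_t\|_1.$$

On taking expectations, the terms in $\Phi_T$ cancel, and we obtain

$$4\bar e\ge\beta(\rho-2/T). \tag{20}$$

If $P$ is empty, then $\bar e=\bar\epsilon$ and we are done. Otherwise $2k<B$, and we set

$$\nu'=h\sum_{t<T}\epsilon_t+\max_{i,\ u\le v\le T}h\Big|\sum_{w=u}^{v-1}\big(\sigma_{w,i}-\mathbb E[\sigma_{w,i}\mid\mathcal F_w]\big)s_i\Big|.$$

The maximal Azuma–Hoeffding inequality gives $\mathbb E\nu'\le\tau\bar\epsilon+O\big(R\tau\sqrt{\ln(2n)/T}\big)$, with an absolute constant.

For a clean point, the conditional mean of $\sigma_{w,i}$ is nonnegative. Starting from the last time its weight was zero, we obtain $a_{t,i}\le ht+\nu'$. For a poisoned point, the mean is nonpositive and equals $-1$ outside $S_w$. Hence $a_{t,i}\ge ht+N_i(0,t)-\nu'$, with $N_i$ as in Appendix A.2.

Whenever a poisoned point is outside $S_t$, some clean point is inside and has at least its weight. So $N_i(0,T)\le2\nu'+h$ for every $i\in P$. It follows that

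$$\bar e\le\bar\epsilon+\frac{2R\beta\,(2\,\mathbb E\nu'+h)}\tau\le5R\bar\epsilon+O\big(R^2\beta\sqrt{\ln(2n)/T}\big).$$

Combining this with (20) proves the theorem. ∎

### A.6 Proof of Theorem 4.3

Expanding the square in (3) and using $h\le1/2$ gives

$$\|a_{t+1}\|_2^2\le\|a_t\|_2^2+2h\|a_t\|_1+h-h\|f_t\|^2.$$

Summing over $t$ and using $\|a_t\|_1\le ht$, we obtain

$$\|a_T\|_2^2+h\sum_{t<T}\|f_t\|^2\le\tau+2h\sum_{t<T}\|a_t\|_1\le\tau(\tau+1). \tag{21}$$

The observed label is a fixed function $y(x)$. For any $\omega>0$, choose $g\in\mathcal H$ with $\mathbb E(g(x)-y(x))^2\le\omega^2$. Since $\mathbb E[\tilde y_{t,i}y_i\mid\mathcal F_t]\in[1-2p,1]$ and $\|a_t\|_2\le\tau$, the Cauchy–Schwarz inequality gives

$$\mathbb E\langle f_t,g\rangle\ge(1-2p)\,\mathbb E\|a_t\|_1-\omega\tau.$$

Averaging over $t$ and applying (21) yields

$$\frac{1-2p}T\sum_{t<T}\mathbb E\|a_t\|_1\le\|g\|\sqrt{\tau+1}+\omega\tau.$$

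As $\omega$ is arbitrary, the left side is $o(\tau)$. The first inequality of (21) then gives $\mathbb E\|a_T\|_2^2=o(\tau^2)$, and hence $\mathbb E\|a_T\|_1=o(\tau)$.

Let $m_{t,i}=y_if_t(x_i)$. For $i\in S_t$ and $k>0$, apply (6) to $\psi=[-m_{t,i}]_+$, using $\|a_t\|_\infty\le\tau\sqrt n$. This gives

$$\mathbb E[\tilde y_{t,i}f_t(x_i)\mid\mathcal F_t]\le\mathbb E\big[[m_{t,i}]_+\mid\mathcal F_t\big]+\frac{4\tau}{\sqrt n}.$$

The same bound is immediate when $i\notin S_t$ or $k=0$. By (3), we also have $a_{T,i}\ge h\sum_{t\in I}(1-\tilde y_{t,i}f_t(x_i))$. Sum over $i\in P$ and use $\mathbb E|P|=\varepsilon n$ and $h|I|\sim\tau/2$:

$$\mathbb E\,\frac1{\varepsilon n|I|}\sum_{i\in P}\sum_{t\in I}[m_{t,i}]_+\ \ge\ 1-\frac{\mathbb E\|a_T\|_1}{\varepsilon h|I|}-\frac{4\tau}{\sqrt n}=1-o(1).$$

Since $m_{t,i}=-y_i^\star f_t(x_i)$ on $P$, this is the claim. ∎
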